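# How Much Side Information Does a Lossy Quantum Encoder Need? Exact Answers for Classes of Pure-State Ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Side information at the encoder interpolates between blind and visible quantum compression. We ask how much of it is needed to attain the visible rate-distortion function exactly. We treat finite ensembles of pure states without shared entanglement, and the distortion is the average infidelity per copy. We prove a single-letter formula for the visible rate-distortion function in three regimes. The first is small distortion, for every irreducible ensemble whose average state is not maximally mixed on its support. The second is all distortions, in every dimension, when the pairwise fidelities are at least 0.99. The third is all distortions for a family of qubit ensembles that includes two equiprobable states with overlap at least 1/2. In these regimes, side information attains the visible rate if and only if a single-copy channel converts each signal and its side information into the optimal output state. For two signals in these regimes, no side information is needed. For pairwise non-orthogonal signals in the first regime, any linearly independent pure side information states suffice once the distortion is small enough. The converse rests on a logarithmic Sobolev inequality whose constants do not depend on the block length.

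## I. Introduction

In *quantum data compression*, a sender receives states drawn from an ensemble and conveys them using as few qubits as possible. The task is *visible* if she is told which states were drawn, and *blind* if she only holds the states. For pure states and vanishing error this distinction is immaterial: both rates equal the entropy of the average state [1], [2].

*Rate-distortion theory* allows a fixed error per copy. Its quantum version began with Barnum [3]. Datta, Hsieh and Wilde [4] expressed the unassisted rate as a regularized entanglement of purification. Baghali Khanian, Kuroiwa and Leung [5] obtained a formula of this kind for ensemble sources with a *side information* system at the encoder, which covers blind coding, visible coding and the cases between them.

These regularized formulas are hard to evaluate. The entanglement of purification is not additive [6], [7], and Polloreno [8] showed that visible compression of mixed states needs regularization even with shared randomness. Exact results are known for commuting states [9], for classical outputs [10], with free entanglement [4], [5], and for isotropic sources with free classical communication [10]–[12]. We know of no earlier evaluation of the unassisted rate-distortion function of a finite non-commuting ensemble, under a fidelity distortion, on an interval where the rate is positive.

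The model of [5] suggests a question. Once errors are allowed, knowing the label helps, because the sender can move each signal in the direction that lowers the entropy most. *Does she need to know the label perfectly to obtain the full benefit, or does imperfect side information already give exactly the visible rate?*

We answer this question for classes of pure-state ensembles, without entanglement and with the average infidelity as distortion. First, we show that the best visible code replaces each signal by a fixed pure state and then applies Schumacher compression (Theorem 8). We prove this at small distortion for every irreducible ensemble whose average is not maximally mixed. We prove it at all distortions for ensembles with pairwise fidelities at least 0.99, and for a family of qubit ensembles. For example, two equiprobable states with overlap $\cos2\alpha\ge1/2$ have the rate-distortion function
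$$
h\big(\sin^2(\alpha-\arcsin\sqrt D)\big),\qquad 0<D<\sin^2\alpha,
$$
where $h$ is the binary entropy.

Next, in the same regimes, we give a necessary and sufficient condition for side information to attain the visible rate (Theorem 9). For two signals it always holds, so the formula above is also the blind rate. Now take more signals than dimensions, pairwise non-orthogonal and in general position, with an average that is not maximally mixed. Then pure side information has a positive threshold, of order $\sqrt D$ as $D\to0$ (Corollary 10). For a symmetric three-state ensemble we compute the threshold at every distortion. Finally, we bound what side information can save for mixed states near an irreducible pure ensemble (Corollary 11).

Our main tool is a logarithmic Sobolev inequality for ensembles (Theorem 5). The link between such inequalities and norm inequalities is due to Gross [13]. Interpolation from a bound on a 4-norm was used for products of quantum semigroups by Temme, Pastawski and Kastoryano [14]. We also draw on Beigi's tensorization of maximal correlation [15] and on the swap operators of the product test of Harrow and Montanaro [16]. The new ingredient is a swap-based quadratic form that is exactly tight at a prescribed ensemble, so that nothing is lost per copy.

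Section II collects background and Section III defines the coding task. Section IV contains the results, and Section V discusses their limits. Two computations are placed in the Appendix.

## II. Background and Notations

All systems are finite-dimensional. Logarithms are natural, so rates must be divided by $\ln2$ to count qubits. We write $\phi=|\phi\rangle\langle\phi|$ for a pure state. Two pure states have *overlap* $|\langle\phi|\psi\rangle|$, and their *fidelity* is its square. The von Neumann entropy is $S(\cdot)$, the relative entropy is $S(\cdot\|\cdot)$, and the Schatten norms are $\|\cdot\|_r$. For $\sigma\ge0$ we put
$$
\|O\|_\sigma:=\|\sigma^{1/4}O\sigma^{1/4}\|_2 .
$$
A set of pure states is *irreducible* if it cannot be split into two nonempty, mutually orthogonal subsets [17].

We use the three-lines theorem for Schatten norms in the following form.

**Lemma 1** ([18]). *Let $G(z)$ be a matrix-valued entire function that is bounded on $0\le\operatorname{Re}z\le1$. If $\|G(z)\|_2\le1$ for $\operatorname{Re}z=0$ and $\|G(z)\|_4\le1$ for $\operatorname{Re}z=1$, then $\|G(\theta)\|_{4/(2-\theta)}\le1$ for $0<\theta<1$.*

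Conversions between sets of pure states are governed by their Gram matrices.

**Lemma 2** ([19]). *A channel maps the pure state $\chi_x$ to the pure state $\phi_x$ for every $x$ if and only if there are unit vectors $|e_x\rangle$ with $\langle\chi_x|\chi_y\rangle=\langle\phi_x|\phi_y\rangle\langle e_x|e_y\rangle$ for all $x,y$. In that case an isometry maps $|\chi_x\rangle$ to $|\phi_x\rangle|e_x\rangle$.*

We also need an elementary bound of the maximal correlation type [15].

**Lemma 3.** *Let $\sigma=\sum_xw_x\phi_x$ with $w_x>0$ and $\phi_x$ pure. Every Hermitian $O$ satisfies*
$$
\sum_xw_x\langle\phi_x|O|\phi_x\rangle^2\le\|O\|_\sigma^2 .
$$
*If the states are irreducible and span the space, equality holds only for multiples of the identity.*

*Proof.* Put $o_x=\langle\phi_x|O|\phi_x\rangle$, $|v_x\rangle=\sigma^{-1/4}|\phi_x\rangle$ and $k_{xy}=|\langle v_x|v_y\rangle|^2$, with the inverse taken on the support. Then $\sum_yw_yk_{xy}=1$. For $F=\sum_xw_xo_x|v_x\rangle\langle v_x|$ we have
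$$
\sum_xw_xo_x^2=\operatorname{Tr}(\sigma^{1/4}O\sigma^{1/4}F)\le\|O\|_\sigma\|F\|_2,
$$
$$
\|F\|_2^2=\sum_xw_xo_x^2-\frac12\sum_{x,y}w_xw_yk_{xy}(o_x-o_y)^2 .
$$
These give the inequality.

Under the additional assumptions, the graph with edges $k_{xy}>0$ is connected. Otherwise the $v_x$ split into two orthogonal families. The operator $\sigma^{1/2}=\sum_xw_x|v_x\rangle\langle v_x|$ preserves both spans, so the $\phi_x$ would split in the same way.

Adding a multiple of the identity to $O$ changes both sides equally, so assume $\sum_xw_xo_x=0$. Equality then forces the $o_x$ to be constant, hence zero. Thus $\|O\|_\sigma=0$ and $O=0$. ∎

## III. Setup for Coding with Side Information

We use the unassisted model of [5]. The source is a finite ensemble $\{p_x,\psi_x^A\otimes\rho_x^J\}_{x\in\Sigma}$ with $p_x>0$. The *signals* $\psi_x$ are pure, so every extension of them to a side information system $J$ has this product form. We take $A$ to be the span of the signals, with dimension $d\ge2$. Thus $\rho:=\sum_xp_x\psi_x$ is invertible.

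A code of block length $n$ consists of an encoding channel $A^nJ^n\to M$, applied by Alice, and a decoding channel $M\to B^n$, applied by Bob, where $B\cong A$. Its rate is $\frac1n\ln\dim M$.

Let $\xi_x$ be the state of $B_i$ given that the $i$th label is $x$, averaged over $i$. We call $\xi=(\xi_x)_x$ the *average output*. It has the form
$$
\xi_x=\mathcal N(\psi_x\otimes\rho_x^J). \tag{1}
$$
Here $\mathcal N$ places its input at a random position among $n-1$ fresh copies of the source, runs the code, and keeps the output at that position. The distortion of the code is
$$
\Delta(\xi):=\sum_xp_x\big(1-\langle\psi_x|\xi_x|\psi_x\rangle\big).
$$

A pair $(R,D)$ is achievable if some sequence of codes has upper limiting rate at most $R$ and upper limiting distortion at most $D$. The infimum of such $R$ is the *rate-distortion function* $\mathscr R_J(D)$. Trivial $J$ gives $\mathscr R_{\rm blind}$, and $\rho_x^J=|x\rangle\langle x|$ gives $\mathscr R_{\rm vis}$. Alice can always discard $J$, and she can prepare it from the label, so
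$$
\mathscr R_{\rm vis}(D)\le\mathscr R_J(D)\le\mathscr R_{\rm blind}(D).
$$
All three vanish for $D\ge D_0:=1-\|\rho\|_\infty$, since Bob can output a top eigenvector of $\rho$.

Our candidate formula is the following minimum over tuples $\phi=(\phi_x)_x$ of pure states:
$$
f(D):=\min\Big\{S\Big(\sum_xp_x\phi_x\Big):\ \Delta(\phi)\le D\Big\}. \tag{2}
$$
Whenever a tuple $\phi$ is under discussion, $\sigma$ denotes $\sum_xp_x\phi_x$.

## IV. Main Results

We first derive a converse bound that is linear in the average output. We use it to evaluate the visible rate, and then to decide which side information attains that rate.

### A. A Logarithmic Sobolev Inequality

**Definition 4.** Let $\phi$ be a tuple of pure states with $\sigma>0$. For each $x$, let $T_x$ be an operator with orthonormal eigenvectors $|0\rangle=|\phi_x\rangle,|1\rangle,\dots,|d-1\rangle$ and eigenvalues $t_0=1$ and $t_1,\dots,t_{d-1}\in(0,1)$, all depending on $x$. For Hermitian $O$, put $o_x=\langle\phi_x|O|\phi_x\rangle$ and
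$$
V_x(O):=o_x^2+\sum_{(k,l)\ne(0,0)}\frac{t_kt_l}{1-t_kt_l}\,\big|\langle k|(O-o_x)|l\rangle\big|^2 .
$$
The family $(T_x)$ is *admissible* for $\phi$ if
$$
\sum_xp_xV_x(O)\le\|O\|_\sigma^2\qquad\text{for all Hermitian }O. \tag{3}
$$

Adding a multiple of the identity to $O$ changes both sides of (3) equally. Although (3) concerns one copy, it controls arbitrary entangled states of many copies.

**Theorem 5** (Logarithmic Sobolev inequality). *Let $(T_x)$ be admissible for $\phi$. For any $n$, let $q$ be a distribution on $\Sigma^n$, let $\omega_{x^n}$ be states on $B^n$, and put $\omega=\sum q_{x^n}\omega_{x^n}$. Then*
$$
S(\omega\|\sigma^{\otimes n})\le S(q\|p^{\otimes n})-2\sum_{i=1}^n\sum_{x^n}q_{x^n}\operatorname{Tr}\big(\omega_{x^n}^{B_i}\ln T_{x_i}\big). \tag{4}
$$

*Proof.* We compare two quadratic forms on one copy, take tensor powers, and interpolate.

*One copy.* Let $\mathbb F$ be the swap on $B\otimes B$, and define
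$$
W_x:=T_x\otimes T_x+(\mathbb 1-T_x\otimes T_x)\,\mathbb F .
$$
Since $\mathbb F$ commutes with $T_x\otimes T_x$, the operator $W_x$ is Hermitian with eigenvalues of the form $s\pm(1-s)$, where $0<s\le1$. Hence $\|W_x\|_\infty\le1$.

On the real vector space of tuples $Y=(Y_x)_x$ of Hermitian operators, define
$$
P(Y):=\Big\|\sigma^{-1/4}\Big(\sum_xp_xT_x^{1/2}Y_xT_x^{1/2}\Big)\sigma^{-1/4}\Big\|_2^2,\qquad
Q(Y):=\sum_xp_x\operatorname{Tr}\big[W_x(Y_x\otimes Y_x)\big].
$$
Write $Y_x'=T_x^{1/2}Y_xT_x^{1/2}$. In the eigenbasis of $T_x$,
$$
\operatorname{Tr}\big[W_x(Y_x\otimes Y_x)\big]=(\operatorname{Tr}Y_x')^2+\sum_{(k,l)\ne(0,0)}\frac{1-t_kt_l}{t_kt_l}\,|\langle k|Y_x'|l\rangle|^2,
$$
$$
\operatorname{Tr}(OY_x')=o_x\operatorname{Tr}Y_x'+\sum_{(k,l)\ne(0,0)}\langle l|(O-o_x)|k\rangle\langle k|Y_x'|l\rangle .
$$
With $Y'=\sum_xp_xY'_x$, the Cauchy–Schwarz inequality and (3) give $\operatorname{Tr}(OY')\le\|O\|_\sigma\sqrt{Q(Y)}$. For $O=\sigma^{-1/2}Y'\sigma^{-1/2}$, both $\operatorname{Tr}(OY')$ and $\|O\|_\sigma^2$ equal $P(Y)$. Therefore $0\le P\le Q$.

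*Many copies.* The order of positive semidefinite forms is preserved by tensor powers, so $P^{\otimes n}\le Q^{\otimes n}$. The $n$th tensor power of our vector space consists of the tuples of Hermitian operators on $B^n$ indexed by $\Sigma^n$. For the rest of the proof, $x$ denotes a word in $\Sigma^n$, and $p_x,\sigma,T_x,W_x$ denote the corresponding products. Then $P^{\otimes n}$ and $Q^{\otimes n}$ are given by the formulas above. We still have $\|W_x\|_\infty\le1$, so all $Y_x\ge0$ satisfy
$$
\Big\|\sigma^{-1/4}\Big(\sum_xp_xT_x^{1/2}Y_xT_x^{1/2}\Big)\sigma^{-1/4}\Big\|_2^2\le\sum_xp_x(\operatorname{Tr}Y_x)^2 . \tag{5}
$$

*Interpolation.* For fixed $q$, the left side of (4) is convex in the tuple $(\omega_x)$ and the right side is affine. We may therefore assume $\omega_x=|\Psi_x\rangle\langle\Psi_x|$. Define
$$
G(z):=\sum_{x:\,q_x>0}\sqrt{q_x}\,(p_x/q_x)^{z/4}\,\sigma^{-z/4}\,T_x^{z/2}\,|\Psi_x\rangle\langle x| .
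$$
Imaginary powers of positive definite operators are unitary, so $\|G(is)\|_2=1$ for real $s$. Applying (5) to $Y_x=\sqrt{q_x/p_x}\;T_x^{is/2}\omega_xT_x^{-is/2}$ gives $\|G(1+is)\|_4\le1$.

Put $\Omega_\theta=G(\theta)G(\theta)^\dagger$ and $\delta=\theta/(2-\theta)$. Lemma 1 and the bound $y^{1+\delta}\ge y+\delta y\ln y$ yield
$$
1\ge\operatorname{Tr}\Omega_\theta^{1+\delta}\ge\operatorname{Tr}\Omega_\theta+\delta\operatorname{Tr}(\Omega_\theta\ln\Omega_\theta).
$$
Moreover $\Omega_0=\omega$, and
$$
\frac{d}{d\theta}\operatorname{Tr}\Omega_\theta\Big|_{\theta=0}=-\frac12S(q\|p)-\frac12\operatorname{Tr}(\omega\ln\sigma)+\sum_xq_x\operatorname{Tr}(\omega_x\ln T_x).
$$
Subtract $1$, divide by $\theta$, and let $\theta\downarrow0$. Since $\ln T_x$ is a sum over positions, this gives (4). ∎

**Corollary 6** (Linear converse). *Let $(T_x)$ be admissible for $\phi$. For any ensemble source with label distribution $p$, pure or mixed and with any side information, every code satisfies*
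$$
\frac1n\ln\dim M\ge\sum_xp_x\operatorname{Tr}\big[\xi_x(2\ln T_x-\ln\sigma)\big]. \tag{6}
$$

*Proof.* We first remove the decoder's environment by measuring it, as in [8, Lemmas 6 and 7]. Purify the source and dilate both channels. Let $Z$ collect the systems that purify $M$, including the label register $X^n$. Measure the decoder's environment in an orthonormal basis, with outcome $U$. Given $U$, the state on $ZB^n$ is pure. Hence
$$
\ln\dim M\ge S(M)=S(Z)=I(Z:U)+S(B^n|U)\ge I(X^n:U)+S(B^n|U).
$$
Now apply (4) to the distribution of $X^n$ and the states on $B^n$ conditioned on each value of $U$. On averaging over $U$, the term $S(q\|p^{\otimes n})$ becomes $I(X^n:U)$, and $S(\omega)$ becomes $S(B^n|U)$. The remaining terms are linear and give $n$ times the right side of (6). ∎

Irreducibility guarantees that admissible families exist.

**Lemma 7.** *If the signals are irreducible, there is $t\in(0,1)$ such that $T_x=\phi_x+t(\mathbb 1-\phi_x)$ is admissible for every pure tuple $\phi$ sufficiently close to $\psi$.*

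*Proof.* For this choice, the right side of (3) minus the left side is a quadratic form on Hermitian operators modulo the identity. It depends continuously on $(\phi,t)$ near $(\psi,0)$. At that point it is positive definite by Lemma 3. ∎

### B. Visible Rate-Distortion Function

**Theorem 8** (Single-letter visible rate). *In each of the following cases, $\mathscr R_{\rm vis}(D)=f(D)$, and the minimizing tuple in (2) is unique.*

*(a) The signals are irreducible, $\rho\ne\mathbb 1/d$, and $0<D\le D_*$, where $D_*>0$ depends on the ensemble.*

*(b) $|\langle\psi_x|\psi_y\rangle|^2\ge0.99$ for all $x,y$, and $0<D<D_0$.*

*(c) $d=2$, every signal has the same fidelity $\cos^2\alpha$ with the top eigenvector of $\rho$, where $0<\alpha\le\pi/6$, and $0<D<D_0=\sin^2\alpha$. In this case*
$$
\mathscr R_{\rm vis}(D)=h\big(\sin^2(\alpha-\arcsin\sqrt D)\big). \tag{7}
$$

*Proof.* For achievability, Alice prepares $\phi_x$ on seeing the label $x$ and applies Schumacher compression [1]. Hence $\mathscr R_{\rm vis}\le f$.

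For the converse, fix $\lambda>0$. For a tuple of states $\xi$, put
$$
L_\lambda(\xi):=S\Big(\sum_xp_x\xi_x\Big)+\lambda\Delta(\xi).
$$
For a pure tuple $\phi$, put $K_x:=-\ln\sigma+\lambda(\mathbb 1-\psi_x)$. Call $\phi$ *certified at $\lambda$* if $\sigma>0$ and there is an admissible family such that, for each $x$, $\phi_x$ is the unique ground state of $K_x+2\ln T_x$.

Suppose $\phi$ is certified, and let $\epsilon>0$ be the smallest of these spectral gaps. Since $(\ln T_x)|\phi_x\rangle=0$, the ground energies average to $L_\lambda(\phi)$. Corollary 6 shows that every code, with any side information, satisfies
$$
\frac1n\ln\dim M+\lambda\Delta(\xi)\ge L_\lambda(\phi)+\epsilon\sum_xp_x\big(1-\langle\phi_x|\xi_x|\phi_x\rangle\big). \tag{8}
$$
At $D=\Delta(\phi)$ this gives $\mathscr R_{\rm vis}(D)\ge S(\sigma)\ge f(D)$.

Theorem 5 with $n=1$ and $q=p$ gives the same bound with $L_\lambda(\xi)$ on the left, for every tuple $\xi$. Thus $\phi$ is the unique minimizer of $L_\lambda$, and hence of (2). It remains to find a certified tuple for each stated $D$.

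We use two observations. First, let $\phi$ minimize $L_\lambda$ over pure tuples. Every pure tuple $\phi'$ in the support of $\sigma$ satisfies $L_\lambda(\phi')\le\sum_xp_x\langle\phi_x'|K_x|\phi_x'\rangle$, by non-negativity of relative entropy, with equality at $\phi$. So $\phi_x$ is a ground state of $K_x$ compressed to that support.

Second, suppose that minimizers are certified on an interval of values of $\lambda$. They are then unique, so by compactness their distortion $D(\lambda)$ is continuous there. Comparison with $\phi=\psi$ gives $D(\lambda)\le S(\rho)/\lambda$.

*Case (a).* The last bound holds for every minimizer. As $\lambda\to\infty$, minimizers therefore converge to $\psi$, and $\sigma\to\rho>0$. For large $\lambda$, Lemma 7 applies with a fixed $t$. The lowest eigenvalue of $K_x$ is at most $\|\ln\sigma\|_\infty$, and the next is at least $\lambda$. Hence $\phi$ is certified once
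$$
\lambda-\|\ln\sigma\|_\infty>2\ln(1/t),
$$
which holds for all $\lambda\ge\lambda_0$ with $\lambda_0$ large enough.

If $D(\lambda_0)$ were zero, every signal would be an eigenvector of $\rho$. Irreducibility would then force $\rho=\mathbb 1/d$. Thus $D_*:=D(\lambda_0)>0$, and $D(\lambda)$ takes every value in $(0,D_*]$.

*Case (b).* Appendix A shows that minimizers are certified at every $\lambda>0$. Comparison with a constant tuple gives $S(\sigma)\le\lambda$. Every limit point as $\lambda\to0$ is therefore a constant tuple, whose distortion is at least $D_0$. Hence $D(\lambda)$ takes every value in $(0,D_0)$.

*Case (c).* Appendix B constructs a certified tuple for each $D$, with entropy (7). ∎

### C. Side Information That Attains the Visible Rate

The last term of (8) forces every asymptotically optimal code to have average output $\phi$. This reduces our question to a single copy.

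**Theorem 9** (Sufficient side information). *Assume one of the cases of Theorem 8, and let $\phi$ be the minimizer in (2). Then $\mathscr R_J(D)=\mathscr R_{\rm vis}(D)$ if and only if some channel maps $\psi_x\otimes\rho_x^J$ to $\phi_x$ for every $x$. For pure side information $|j_x\rangle$, this holds if and only if there are unit vectors $|e_x\rangle$ with*
$$
\langle\psi_x|\psi_y\rangle\langle j_x|j_y\rangle=\langle\phi_x|\phi_y\rangle\langle e_x|e_y\rangle\qquad\text{for all }x,y. \tag{9}
$$

*Proof.* If the channel exists, Alice applies it to each copy and then uses Schumacher compression.

Conversely, suppose $\mathscr R_J(D)=\mathscr R_{\rm vis}(D)=S(\sigma)$. There is then a sequence of codes with upper limiting rate at most $S(\sigma)$ and upper limiting distortion at most $D=\Delta(\phi)$. By (8), their average outputs converge to $\phi$. The channels in (1) lie in a compact set, and any limit point performs the required conversion. The last assertion is Lemma 2. ∎

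**Corollary 10.** *Suppose no two signals are orthogonal and $\rho\ne\mathbb 1/d$. There are constants $c,C,D_1>0$, depending only on $\{p_x,\psi_x\}$, with the following properties.*

*(i) If there are two signals, then $\mathscr R_{\rm blind}(D)=\mathscr R_{\rm vis}(D)$ whenever Theorem 8 applies.*

*(ii) Let $0<D\le D_1$. If the side information is pure and its Gram matrix has smallest eigenvalue at least $C\sqrt D$, then $\mathscr R_J(D)=\mathscr R_{\rm vis}(D)$. In particular, any linearly independent $|j_x\rangle$ attain the visible rate at all sufficiently small $D>0$.*

*(iii) Let $0<D\le D_1$. Suppose $|\Sigma|>d$ and every $d$ signals are linearly independent. If the side information is pure and $|\langle j_x|j_y\rangle|\ge1-c\sqrt D$ for all $x,y$, then $\mathscr R_J(D)>\mathscr R_{\rm vis}(D)$.*

*Proof.* (i) The entropy of a mixture of two pure states with fixed weights strictly decreases with their overlap. Since $S(\sigma)\le S(\rho)$, the two outputs overlap at least as much as the two signals. So (9) is solvable with trivial $J$.

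For the other parts, take $D_1\le D_*$ and choose phases so that $|\phi_x\rangle=|\psi_x\rangle+O(\sqrt D)$. All implied constants depend only on $\{p_x,\psi_x\}$.

(ii) Condition (9) says that the matrix with entries
$$
\langle j_x|j_y\rangle\,\frac{\langle\psi_x|\psi_y\rangle}{\langle\phi_x|\phi_y\rangle}
$$
is positive semidefinite. This matrix differs from the Gram matrix of the $|j_x\rangle$ by $O(\sqrt D)$.

(iii) Suppose the visible rate is attained. Put $\kappa^2=c\sqrt D+D$, fix a label $1$, and choose phases with $\langle j_1|j_x\rangle\ge0$. The isometry from Lemma 2 maps $|\psi_x\rangle|j_1\rangle$ to $|\psi_x\rangle|e_x\rangle+O(\kappa)$.

Any $d+1$ signals satisfy a relation $\sum_xa_x|\psi_x\rangle=0$ with all $a_x\ne0$. For any label $y$ among them, it follows that
$$
\sum_{x\ne y}a_x|\psi_x\rangle\big(|e_x\rangle-|e_y\rangle\big)=O(\kappa).
$$
The $d$ signals in this sum are independent, so $|e_x\rangle-|e_y\rangle=O(\kappa)$ for all pairs of labels.

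Now move phases from $|e_x\rangle$ to $|\phi_x\rangle$ so that $\langle e_1|e_x\rangle\ge0$. Then $\langle e_x|e_y\rangle=1+O(\kappa^2)$, and likewise $\langle j_x|j_y\rangle=1+O(\kappa^2)$. By (9), the Gram matrices of $\sqrt{p_x}|\phi_x\rangle$ and $\sqrt{p_x}|\psi_x\rangle$ differ by $O(\kappa^2)$. Their $d$ nonzero eigenvalues are those of $\sigma$ and $\rho$. Hence
$$
S(\rho)-f(D)=O(c\sqrt D+D).
$$
On the other hand, some signal is not an eigenvector of $\rho$. Rotating it through the angle $\sqrt D$ in a suitable direction lowers the entropy at first order. So $S(\rho)-f(D)\ge c'\sqrt D$ for small $D$, with $c'>0$. The two bounds are incompatible when $c$ and $D_1$ are small enough. ∎

**Example** (An exact threshold). Take the three equiprobable signals
$$
|\psi_x\rangle=\sqrt{1-a}\,|0\rangle+\zeta^x\sqrt a\,|1\rangle,\qquad \zeta=e^{2\pi i/3},\quad0<a\le\tfrac14 .
$$
Let $\langle j_x|j_y\rangle=1-\eta$ for $x\ne y$, so that $\eta=0$ is blind and $\eta=1$ is visible. For $0<D<a$, Appendix B shows that the optimal outputs have the same form, with $a$ replaced by
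$$
b=\big(\sqrt{a(1-D)}-\sqrt{(1-a)D}\big)^2 .
$$
Condition (9) becomes $(1-\eta)G+\eta\mathbb 1\ge0$, where $G_{xy}=g(\zeta^{y-x})$ and
$$
g(z)=\frac{1-a+az}{1-b+bz}=\frac{1-a}{1-b}+\frac{a-b}{(1-b)^2}\sum_{k\ge1}\Big(\frac{-b}{1-b}\Big)^{k-1}z^k .
$$
Each eigenvalue of the circulant matrix $G$ is three times the sum of the coefficients in one residue class modulo 3. Only the class $k\equiv2$ gives a negative eigenvalue, namely $-3b(a-b)/(1-3b+3b^2)$. Consequently,
$$
\mathscr R_J(D)=\mathscr R_{\rm vis}(D)\quad\Longleftrightarrow\quad\eta\ge\frac{3b(a-b)}{1-3b(1-a)} .
$$
Blind coding is strictly worse than visible coding at every $0<D<a$. For $a=1/4$ the threshold never exceeds $0.07$, so side information states with inner products $0.93$ attain the entire visible curve.

### D. Nearly Pure Mixed States

**Corollary 11.** *For each irreducible ensemble $\{p_x,\psi_x\}$ there is a constant $C$ with the following property. Let $\rho_x$ be states on $A$ with average $\bar\rho$, and put $\varepsilon=\sum_xp_x(1-\langle\psi_x|\rho_x|\psi_x\rangle)$. Every sequence of codes whose average outputs converge to $(\rho_x)$ has lower limiting rate at least $S(\bar\rho)-C\varepsilon$, whatever the side information.*

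*Proof.* Apply Corollary 6 with $\phi=\psi$ and the family from Lemma 7. Take $C=2\ln(1/t)$ and use $-\operatorname{Tr}(\bar\rho\ln\rho)\ge S(\bar\rho)$. ∎

**Remark.** For depolarized signals $\rho_x=(1-s)\psi_x+s\mathbb 1/d$, the Holevo information is $S(\bar\rho)-(1+o(1))\varepsilon\ln(1/\varepsilon)$ as $s\to0$. The rate $S(\bar\rho)$ is achievable. For irreducible $\psi_x$, the visible rate at vanishing per-copy error therefore exceeds the Holevo information by $(1+o(1))\varepsilon\ln(1/\varepsilon)$. Positivity of this gap follows from [8]. Corollary 11 gives its leading order.

## V. Discussion and Conclusion

In the three regimes of Theorem 8, we removed the regularization from the visible rate-distortion function and determined exactly which side information attains it. Perfect knowledge of the label is often unnecessary. We add three observations.

- The bound (8) holds at every block length. It is linear in the average output, so shared randomness does not lower the visible rates. The achieving codes have asymptotically equal distortion at every position, so the results also hold under the worst-case per-copy criterion of [5].

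- Irreducibility cannot simply be dropped from Theorem 8(a). For two orthogonal signals with probabilities $p$ and $1-p$, classical coding achieves $h(p)-h(D)$ at small $D$. By contrast $f(D)=h(p)-O(D)$, because the entropy is stationary at $\phi=\psi$.

- Formula (7) needs some restriction on $\alpha$. Take two equiprobable signals with overlap $1/5$. Alice can describe the labels with Hamming distortion $0.2$ using about $0.278$ bits each, and Bob can output the best pure state given the description. The resulting distortion is $(1-\sqrt{0.3856})/2$, at which (7) gives about $0.303$ qubits.

Several questions remain open. We have not optimized the constants $0.99$ and $1/2$, and we do not know the least overlap for which (7) holds at all distortions. Our results do not give $\mathscr R_J$ when the condition of Theorem 9 fails. They also leave open the case of a maximally mixed average, and for mixed signals they give bounds rather than an exact rate.

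## References

[1] B. Schumacher, "Quantum coding," *Phys. Rev. A* 51, 2738 (1995).

[2] M. Horodecki, "Limits for compression of quantum information carried by ensembles of mixed states," *Phys. Rev. A* 57, 3364 (1998).

[3] H. Barnum, "Quantum rate-distortion coding," *Phys. Rev. A* 62, 042309 (2000).

[4] N. Datta, M.-H. Hsieh and M. M. Wilde, "Quantum rate distortion, reverse Shannon theorems, and source-channel separation," arXiv:1108.4940.

[5] Z. Baghali Khanian, K. Kuroiwa and D. Leung, "Rate-distortion theory for mixed states," arXiv:2208.11698.

[6] A. Krohn-Grimberghe, "The entanglement of purification is not additive," arXiv:2609.29539.

[7] Z. Baghali Khanian and A.-R. Negari, "Entanglement of purification for Werner states: canonical purification and nonadditivity," arXiv:2610.03630.

[8] A. M. Polloreno, "A Koashi–Imoto criterion for Holevo-rate visible compression," arXiv:2611.33129.

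[9] G. Kramer and S. A. Savari, "Quantum data compression of ensembles of mixed states with commuting density operators," arXiv:quant-ph/0101119.

[10] M. M. Wilde, N. Datta, M.-H. Hsieh and A. Winter, "Quantum rate distortion coding with auxiliary resources," arXiv:1212.5316.

[11] I. Devetak and T. Berger, "Quantum rate-distortion theory for i.i.d. sources," arXiv:quant-ph/0011085.

[12] K. Fang, "Entanglement cost of quantum depolarization," arXiv:2610.00187.

[13] L. Gross, "Logarithmic Sobolev inequalities," *Amer. J. Math.* 97, 1061 (1975).

[14] K. Temme, F. Pastawski and M. J. Kastoryano, "Hypercontractivity of quasi-free quantum semigroups," *J. Phys. A* 47, 405303 (2014).

[15] S. Beigi, "A new quantum data processing inequality," *J. Math. Phys.* 54, 082202 (2013).

[16] A. W. Harrow and A. Montanaro, "Testing product states, quantum Merlin-Arthur games and tensor optimization," *J. ACM* 60, 3 (2013).

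[17] H. Barnum, P. Hayden, R. Jozsa and A. Winter, "On the reversible extraction of classical information from a quantum source," *Proc. R. Soc. A* 457, 2019 (2001).

[18] S. Beigi, "Sandwiched Rényi divergence satisfies data processing inequality," *J. Math. Phys.* 54, 122202 (2013).

[19] A. Chefles, R. Jozsa and A. Winter, "On the existence of physical transformations between sets of quantum states," *Int. J. Quantum Inf.* 2, 11 (2004).

## Appendix

### A. Certification for Theorem 8(b)

Fix $\lambda>0$, and let $\phi$ minimize $L_\lambda$ over pure tuples. Let $s$ be the largest eigenvalue of $\sigma$, with eigenvector $|0\rangle$, and put $P=\mathbb 1-|0\rangle\langle0|$.

**Location of the minimizer.** Comparison with the constant tuple $\psi_y$ gives $\Delta(\phi)\le0.01$. The square root of the infidelity is a metric on pure states. By the triangle and Minkowski inequalities,
$$
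\langle\psi_y|\sigma|\psi_y\rangle\ge1-(0.1+0.1)^2=0.96\qquad\text{for every }y .
$$
In particular $s\ge0.96$. With $f_y=|\langle0|\psi_y\rangle|^2$, the left side is at most $sf_y+(1-s)(1-f_y)\le\max\{f_y,1/2\}$. Hence $f_y\ge0.96$.

Since $\phi_x$ minimizes $K_x$ on the support of $\sigma$, comparison with $|0\rangle$ gives $|\langle\psi_x|\phi_x\rangle|^2\ge f_x>0$.

Suppose $\sigma$ were singular. Some signal $\psi_x$ would have a component in its kernel. Rotating $\phi_x$ through a small angle $\delta$ towards this component, with a suitable phase, would lower the distortion by an amount of order $\delta$. Pinching onto the support and kernel, followed by Fannes' inequality, bounds the increase in entropy by $O(\delta^2\ln(1/\delta))$. This contradicts minimality, so $\sigma>0$.

Let $g_x$ be the largest eigenvalue of $\ln(\sigma/s)+\lambda\psi_x$. Then $0.96\lambda\le g_x\le\lambda$, and
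$$
\big(g_x-\ln(\sigma/s)\big)|\phi_x\rangle=\lambda\langle\psi_x|\phi_x\rangle\,|\psi_x\rangle . \tag{10}
$$
We can therefore write $|\phi_x\rangle=r_x|0\rangle+|z_x\rangle$ with $r_x>0$ and $|z_x\rangle=P|\phi_x\rangle$. Put
$$
\nu:=\max_x\|z_x\|/r_x>0,\qquad \pi:=P\sigma/s,
$$
and regard $\pi$ as an operator on the range of $P$. The blocks of $\sigma$ give
$$
\sum_xp_xr_x^2=s,\qquad\sum_xp_xr_x|z_x\rangle=0,\qquad\sum_xp_x|z_x\rangle\langle z_x|=s\pi,\qquad\operatorname{Tr}\pi\le\nu^2 . \tag{11}
$$
Let $\Lambda=-\ln\|\pi\|_\infty$, so that $\Lambda>0$ and $\Lambda\ge2\ln(1/\nu)$. The two components of (10) give
$$
\nu\le\frac{\lambda}{\sqrt{24}\,(\lambda+\Lambda)}<\frac1{\sqrt{24}},\qquad\text{hence}\qquad\lambda\ge\frac{\sqrt{24}\,\nu\Lambda}{1-\sqrt{24}\,\nu}.
$$
If $\nu\le0.1$, then $\Lambda>4.6$. If $\nu>0.1$, then $\Lambda>3.1$ and $1-\sqrt{24}\,\nu<0.52$. In both cases,
$$
\lambda\ge22.5\,\nu . \tag{12}
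$$

**The ground state condition.** Put $\Pi_x=\mathbb 1-\phi_x$ and
$$
T_x:=\phi_x+e^{-10\nu}\,\Pi_x\sqrt\pi\,\Pi_x .
$$
Because $r_x>0$, the operator $\Pi_x$ maps the range of $P$ bijectively onto the range of $\Pi_x$. So the other eigenvalues of $T_x$ lie in $(0,\nu]$, and on the range of $P$,
$$
PT_x^{-1}P=|z_x\rangle\langle z_x|+e^{10\nu}\pi^{-1/2}\le(\nu^3+e^{10\nu})\,\pi^{-1/2}.
$$
The operator Jensen inequality and the operator monotonicity of the logarithm give
$$
-2P(\ln T_x)P\le20\nu+2\nu^3-\ln\pi .
$$
The operator $\Gamma_x:=g_x-\ln(\sigma/s)-\lambda\psi_x$ differs from $K_x$ by a constant. By (12),
$$
P\Gamma_xP\ge0.92\lambda-\ln\pi\ge20.7\nu-\ln\pi .
$$
Thus $\Gamma_x+2\ln T_x$ has a positive definite compression to the range of $P$. It also annihilates $|\phi_x\rangle$, which together with that range spans the whole space. So $\phi_x$ is its unique ground state.

**Admissibility.** In (3) we may assume $\langle0|O|0\rangle=0$. Write $O=|0\rangle\langle v|+|v\rangle\langle0|+O'$, with $v$ and $O'$ on the range of $P$. Put $\beta=\|\pi^{1/4}v\|$ and $\gamma=\|O'\|_\pi$, and normalize so that $2\beta^2+\gamma^2=1$. Then $\|O\|_\sigma^2=s$. We have
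$$
\begin{aligned}
o_x&=2r_x\operatorname{Re}\langle v|z_x\rangle+\langle z_x|O'|z_x\rangle,\\
|u_x\rangle&:=P(O-o_x)|\phi_x\rangle=r_x|v\rangle+O'|z_x\rangle-o_x|z_x\rangle,\\
Y_x&:=P\Pi_x(O-o_x)\Pi_xP=O'-o_xP-|z_x\rangle\langle u_x|-|u_x\rangle\langle z_x| .
\end{aligned}
$$
Let $N_0,N_1,N_2$ be the root mean squares, under $p$, of $o_x$, $\|\pi^{1/4}u_x\|$ and $\|Y_x\|_\pi$. Every denominator in $V_x$ is at least $1-\nu$, so
$$
\sum_xp_xV_x(O)\le N_0^2+\frac{e^{-10\nu}}{1-\nu}\big(2N_1^2+N_2^2\big). \tag{13}
$$

Lemma 3, applied to the normalized nonzero $z_x$ with weights $p_x\|z_x\|^2$, gives $\sum_xp_x\langle z_x|O'|z_x\rangle^2\le s\nu^2\gamma^2$. Also $\sum_xp_x|\langle v|z_x\rangle|^2\le s\nu\beta^2$ by (11). Hence
$$
N_0\le\sqrt s\,(2\sqrt\nu\,\beta+\nu\gamma)\le\sqrt{s(2\nu+\nu^2)}\le1.5\sqrt{s\nu}.
$$
In $N_1$, the cross term between $r_x|v\rangle$ and $O'|z_x\rangle$ averages to zero by (11). Using $\|\pi^{1/4}z_x\|\le\nu^{3/2}$ and $\|P\|_\pi\le\nu$, we obtain
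$$
N_1\le\sqrt{\beta^2+\nu\gamma^2}+1.5\nu^2\le0.77,\qquad
N_2\le\gamma+\nu N_0+2\nu^{3/2}N_1\le\gamma+1.4\nu .
$$
By the triangle inequality in the plane,
$$
\sqrt{2N_1^2+N_2^2}\le\sqrt{1+2\nu}+\sqrt{4.5\nu^4+1.96\nu^2}\le1+2.5\nu\le e^{2.5\nu}.
$$
Finally, $1/s\le1+\nu^2$ and $(1+\nu^2)/(1-\nu)\le e^{1.5\nu}$. So the right side of (13) is at most
$$
s\,\big(2.25\nu+e^{-3.5\nu}\big).
$$
The bracket is convex in $\nu$, equals $1$ at $\nu=0$, and is less than $0.96$ at $\nu=0.205>1/\sqrt{24}$. It is therefore at most $1$, which proves (3). ∎

### B. Certification for Theorem 8(c)

Take the third Bloch axis along the top eigenvector of $\rho$. The signals have polar angle $\theta_0=2\alpha\le\pi/3$, and their transverse components average to zero. Given $D$, put
$$
\theta=\theta_0-2\arcsin\sqrt D\in(0,\theta_0).
$$
Let $\phi_x$ have the Bloch vector $\vec n_x$ with polar angle $\theta$ and the azimuth of $\psi_x$. Then $\Delta(\phi)=D$ and $\sigma=\operatorname{diag}(\cos^2\frac\theta2,\sin^2\frac\theta2)$, whose entropy is (7). Define
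$$
w=\tan\frac\theta2<\frac1{\sqrt3},\qquad m=\sin\theta=\frac{2w}{1+w^2},\qquad\mu=m\,\frac{1-w}{1+w},\qquad t=\frac{\mu}{2+\mu},
$$
and let $T_x=\phi_x+t(\mathbb 1-\phi_x)$.

**Admissibility.** We may take $O$ traceless, with Pauli coefficients $\vec a=(a_1,a_2,a_3)$. Since $2t/(1-t)=\mu$ and $4t^2/(1-t^2)=\mu^2/(1+\mu)$,
$$
V_x(O)=\mu|\vec a|^2+\frac{(\vec a\cdot\vec n_x)^2}{1+\mu},\qquad\|O\|_\sigma^2=m(a_1^2+a_2^2)+a_3^2 .
$$
The transverse components of $\vec n_x$ average to zero, so
$$
\sum_xp_x(\vec a\cdot\vec n_x)^2\le m^2(a_1^2+a_2^2)+(1-m^2)a_3^2 .
$$
Condition (3) therefore follows from
$$
\mu+\frac{m^2}{1+\mu}\le m\qquad\text{and}\qquad\mu+\frac{1-m^2}{1+\mu}\le1 .
$$
The second inequality says $\mu\le m$. The first says $\mu^2\le(1-m)(m-\mu)$, and its right side equals $(1+w)\mu^2$. Both hold.

**The ground state condition.** Choose
$$
\lambda=\frac{2\ln(1/w)\sin\theta}{\sin(\theta_0-\theta)},\qquad\ell=\frac{\ln(1/w)\sin\theta_0}{\sin(\theta_0-\theta)} .
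$$
The traceless part of $K_x$ then has Pauli coefficients $-\ell\,\vec n_x$. So $\phi_x$ is its ground state, with gap $2\ell$. It remains to prove $\ln(1/t)<\ell$, which we do by showing
$$
\ln(1/t)\le\ln(1/w)+3w<\ell . \tag{14}
$$

For the first inequality, direct calculation gives
$$
\frac wt=1+3w+3w^2+\frac{4w^3}{1-w}.
$$
This is at most the fifth Taylor polynomial of $e^{3w}$ precisely when
$$
w+1.125w^2+1.35w^3+2.025w^4\le1.5 .
$$
The left side is increasing and is below $1.46$ at $w=0.58>1/\sqrt3$.

For the second inequality, $2\cot\theta_0\ge2/\sqrt3>1.15$ gives
$$
\ell-\ln\frac1w=w\ln\frac1w\cdot\frac{2w+2\cot\theta_0}{1-w^2-2w\cot\theta_0}\ge w\ln\frac1w\cdot\frac{2w+1.15}{1-w^2-1.15w}.
$$
The denominators are positive because $\theta<\theta_0$. It thus suffices to show
$$
(2w+1.15)\ln(1/w)-3(1-w^2-1.15w)>0 .
$$
For $w\le0.3$, the tangent bound $\ln(1/w)\ge2.79-6w$ makes the left side at least $0.2085+2.13w-9w^2>0$. For $0.3\le w<1/\sqrt3$, the tangent bound $\ln(1/w)\ge1.69-2w$ makes it at least $-1.0565+4.53w-w^2>0$. This proves (14), so $\phi$ is certified. ∎
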